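# Worst-Case Limits of Convex Sparse Matrix Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition norms turn dictionary learning into a convex problem. We determine, up to a logarithm, the best worst-case risk they can achieve when they are invariant under reordering of the data points and rotations of the features. Consider $N$ signals in $\mathbb R^P$, observed in unit Gaussian noise, each combining two elements of an unknown, evenly used orthonormal dictionary of even size $M\ge4$, with $N\ge4M\lceil\log M\rceil$. Every invariant decomposition norm has worst-case risk of order at least $(N+P)\min\{M,P/\log M\}$. The trace norm, which ignores sparsity, achieves order $(N+P)M$, while non-convex least squares achieves order $(N+MP)\log(NP)$. The bound is not computational, and it comes from one explicit matrix, suitably scaled. Two elements per signal are needed: with only one, an invariant decomposition norm achieves order $(N+MP)\log^2N$.

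## 1 Introduction

Dictionary learning approximates a matrix $Y\in\mathbb R^{N\times P}$ by a product $UV^\top$, where the coefficient matrix $U$ is sparse and the dictionary $V$ has a limited number $M$ of columns [2]. Bach, Mairal and Ponce [1] made this problem convex by leaving $M$ free and penalizing $\sum_m\|u_m\|_C\|v_m\|_2$. The smallest value of this penalty over all factorizations is a *decomposition norm*. They observed that $\|\cdot\|_C=\|\cdot\|_2$ gives the trace norm and dense coefficients, whereas $\|\cdot\|_C=\|\cdot\|_1$ copies the data points into the dictionary. They therefore proposed to mix the two. The construction was developed further in [3, 4], and it is an instance of an atomic norm [5].

Earlier work leaves room for optimism about these norms. Sums and maxima of a sparsity-inducing norm and the trace norm cannot exploit both structures at once [6, 7, 8], but those lower bounds do not cover decomposition norms in general. Indeed, suitable decomposition norms escape them for sparse matrices of rank one [9, 10]. This suggests that the only remaining obstacle is the cost of computing the norm.

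In this paper, we ask how much can be gained by choosing $\|\cdot\|_C$ in the best possible way, with unlimited computation. For permutation-invariant $\|\cdot\|_C$ and two nonzero coefficients per data point, the worst-case gain over the trace norm is at most of order $\log M$. It is bounded by a constant when $P\ge M\log M$. We are not aware of a published lower bound that covers all such choices. For example, when $P=M$ is even and $N=M^2$, the worst-case risks under unit noise are as follows (the model is defined in Section 2).

| Estimator | One coefficient per point | Two coefficients per point |
|---|---|---|
| Returning $Y$ | $M^3$ | $M^3$ |
| Best invariant decomposition norm | $O(M^2\log^2M)$ | $\Omega(M^3/\log M)$ |
| Non-convex least squares | $O(M^2\log M)$ | $O(M^2\log M)$ |

The proof rests on a conflict between sparsity and dictionary size. A norm that removes noise must threshold its coefficients. When the data points lie on a circle, thresholding creates many Fourier modes. By symmetry, each mode then acts as a further dictionary element, which fits $P$ more coordinates of the noise.

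Section 2 relates the risk to the optimal decompositions of the signal. Section 3 treats the mixed norm of [1], which already fails on a matrix of rank two. Section 4 proves the general lower bound. Section 5 shows that the obstruction disappears without convexity, with one coefficient per data point, or, on our simplest example, with atoms of rank two.

**Notations.** We write $\langle A,A'\rangle=\operatorname{tr}A^\top A'$, and $\|A\|_F$, $\|A\|_{\rm op}$ for the Frobenius and operator norms. The rows of $A$ indexed by $I$ form $A(I,:)$, and $u_I$ is the restriction of a vector $u$. We set $\operatorname{osc}(w)=\max_jw_j-\min_jw_j$. On vectors indexed by $\mathbb Z_k$, the shift is $(Tw)_j=w_{j+1}$. Logarithms are natural, and $\kappa$ denotes universal constants. The matrix $G\in\mathbb R^{N\times P}$ has independent standard normal entries. We use two standard facts [22]: $\mathbb E\|G\|_{\rm op}\le\sqrt N+\sqrt P$, and a 1-Lipschitz function of $G$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

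## 2 Decomposition norms and their risk

Given a norm $\|\cdot\|_C$ on $\mathbb R^N$, the decomposition norm and its dual are [1]
$$\|X\|_D=\min_{X=\sum_mu_mv_m^\top}\ \sum_m\|u_m\|_C\|v_m\|_2,\qquad\|Z\|_D^*=\max_{\|u\|_C\le1,\ \|v\|_2\le1}u^\top Zv.$$
The number of terms is free, and the minimum is attained by Carathéodory's theorem.

**Invariance.** We call $\|\cdot\|_D$ *invariant* if $\|\cdot\|_C$ is unchanged by permutations of the coordinates. The framework of [1] also allows any norm $\|\cdot\|_R$ on the $v_m$. Since $\|uv^\top\|_D=\|u\|_C\|v\|_R$, our class consists of exactly those norms of [1] that depend neither on the order of the data points nor on the orthonormal basis of $\mathbb R^P$. Nonnegative coefficients are also covered. Indeed, drawing $u$ from a compact, spanning, permutation-invariant set $\mathcal U$ amounts to giving $\|\cdot\|_C$ the unit ball $\operatorname{conv}(\mathcal U\cup-\mathcal U)$.

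**Model.** Let $2\le M\le\min\{N,P\}$ and $S\le M$. We denote by $\mathcal X_S$ the set of matrices $UV^\top$ such that $V\in\mathbb R^{P\times M}$ has orthonormal columns and $U\in\mathbb R^{N\times M}$ has at most $S$ nonzero entries per row and $SN/M$ per column. Lower bounds for $\mathcal X_2$ carry over to all larger classes, including those with correlated or overcomplete dictionaries. We observe $Y=X+\sigma G$ and, for a norm $\Omega$, consider
$$\hat X_\lambda=\arg\min_W\ \tfrac12\|Y-W\|_F^2+\lambda\,\Omega(W).$$

**Statistical dimension.** For $X\ne0$, the subdifferential $\partial\Omega(X)$ generates the closed convex cone
$$\mathcal N(X)=\{Z:\langle Z,X\rangle=\Omega^*(Z)\,\Omega(X)\}.$$
The statistical dimension at $X$ is $\delta(X)=\mathbb E\operatorname{dist}(G,\mathcal N(X))^2$. It governs noiseless recovery: from at most $\delta(X)-\sqrt{8NP\log(4/\eta)}$ Gaussian measurements, minimizing $\Omega$ recovers $X$ with probability at most $\eta$ [11, Theorem II]. Its relation to denoising is also known (see [12]). We prove the version we need, in which an oracle may choose $\lambda$ for each draw of the noise, as in the simulations of [1].

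**Proposition 1.** *For any norm $\Omega$, any $X\ne0$ and any $\sigma,\lambda_0>0$,*
$$\sup_{t>0}\ \mathbb E\inf_{\lambda\ge0}\|\hat X_\lambda(tX+\sigma G)-tX\|_F^2\ \ge\ \sigma^2\delta(X),\tag{1}$$
$$\mathbb E\|\hat X_{\sigma\lambda_0}(X+\sigma G)-X\|_F^2\ \le\ \sigma^2\,\mathbb E\operatorname{dist}(G,\lambda_0\partial\Omega(X))^2.\tag{2}$$

**Proof.** Fix $G$. Take $t_i\to\infty$ and parameters $\lambda_i$, with estimates $\hat X_i$, such that $A_i=(\hat X_i-t_iX)/\sigma$ converges to some $A$. Optimality gives
$$\langle G-A_i,\hat X_i\rangle=\Omega^*(G-A_i)\,\Omega(\hat X_i).$$
Dividing by $t_i$ and passing to the limit yields $G-A\in\mathcal N(X)$, so $\|A\|_F\ge\operatorname{dist}(G,\mathcal N(X))$. Fatou's lemma then gives (1).

If $Z\in\lambda_0\partial\Omega(X)$, then $\hat X_{\sigma\lambda_0}(X+\sigma Z)=X$. Since $\hat X_\lambda$ is 1-Lipschitz in the data, (2) follows. ∎

We now specialize to $\Omega=\|\cdot\|_D$. Let $u\ne0$, and let $v$ be a unit vector in the row space of $X$. We say that $(u,v)$ is *active* if
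$$u^\top Zv=\|Z\|_D^*\|u\|_C\quad\text{for all }Z\in\mathcal N(X).$$
We denote by $r(X)$ the dimension of the span of all vectors $u$ that occur in active pairs.

**Proposition 2 (Active pairs).** *Let $\|\cdot\|_D$ be invariant and $X\ne0$.*

*(a) $X$ is a finite sum $\sum_mu_mv_m^\top$ over active pairs. In particular, $r(X)\ge\operatorname{rank}X$.*

*(b) If $(u,v)$ is active, $Z\in\mathcal N(X)$ and $z=Zv$, then $(u_i-u_j)(z_i-z_j)\ge0$ for all coordinates $i,j$.*

*(c) $\delta(X)\ge r(X)P-1$.*

*(d) Suppose $\Pi XR^\top=X$ for a permutation $\Pi$ and an orthogonal $R$. Then $Z\mapsto\Pi ZR^\top$ preserves $\mathcal N(X)$, and $(u,v)\mapsto(\Pi u,Rv)$ preserves active pairs.*

**Proof.** (a) Take an optimal decomposition and project each $v_m$ on the row space of $X$. This preserves the sum and does not increase the cost. Discard null terms and normalize the $v_m$. For $Z\in\mathcal N(X)$, the inequalities $u_m^\top Zv_m\le\|Z\|_D^*\|u_m\|_C$ sum to an equality, so each one is an equality.

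(b) Exchanging two entries of $u$ preserves $\|u\|_C$, and hence cannot increase $u^\top z$.

(c) For an active pair, $\|Z^\top u\|_2\le\|Z\|_D^*\|u\|_C=v^\top Z^\top u$. This forces $Z^\top u=\|Z\|_D^*\|u\|_C\,v$. Choose $r=r(X)$ active pairs with linearly independent $u_1,\dots,u_r$. The linear map $Z\mapsto(Z^\top u_1,\dots,Z^\top u_r)$ is onto $\mathbb R^{rP}$ and sends $\mathcal N(X)$ into a line. Thus $\mathcal N(X)$ lies in a subspace of codimension $rP-1$.

(d) The map $Z\mapsto\Pi ZR^\top$ preserves $X$, the inner product and $\|\cdot\|_D$, and $R$ preserves the row space of $X$. ∎

## 3 A closed-form case: mixed $\ell^1$-$\ell^2$ norms

For the norm proposed in [1], the active pairs of a regular polygon can be written down explicitly.

**Proposition 3.** *Let $N\ge13$ be prime and let $f_1,f_2\in\mathbb R^P$ be orthonormal. Let $X$ have rows $\cos(2\pi j/N)f_1+\sin(2\pi j/N)f_2$, $j\in\mathbb Z_N$. If $\|u\|_C^2=(1-\nu)\|u\|_1^2+\nu\|u\|_2^2$ with $0<\nu<1$, then*
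$$\delta(X)\ge(N-11)P-1.$$

**Proof.** Average a subgradient of $\|\cdot\|_D$ at $X$ over the symmetries of the polygon and the sign change on the orthogonal complement of its plane. The result is a subgradient of the form $cX$, with $c>0$.

Let $(u,v)$ be active and set $z=cXv$, so that $z_j=c\cos(2\pi j/N-\phi)$ for some $\phi$. Then $z$ is a subgradient of $\|\cdot\|_C$ at $u$. Hence $z=\alpha s+\beta u$ for some $\alpha,\beta>0$ and $s\in\partial\|u\|_1$, that is,
$$\beta u_j=\operatorname{sign}(z_j)\max\{|z_j|-\alpha,0\}.$$
Thus $\mathbb Z_N$ splits into at most four arcs, on each of which $\beta u$ agrees with $z-\alpha$, $z+\alpha$ or $0$. These three vectors are annihilated by
$$F=(T-1)\big(T^2-2\cos(2\pi/N)\,T+1\big).$$
Each entry of $Fu$ involves four consecutive entries of $u$, and at most twelve such windows cross a boundary between arcs. So $Fu$ has at most twelve nonzero entries.

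Moreover, $Fu\ne0$. Indeed, some arc has at least three points, and a vector in the kernel of $F$ is determined by three consecutive entries. If $Fu=0$, then $\beta u$ would equal $z-\alpha$, $z+\alpha$ or $0$ everywhere. This is impossible, because $z$ takes both signs and $u\ne0$.

For prime $N$, the support sizes of a nonzero vector and of its discrete Fourier transform sum to at least $N+1$ [13]. Hence $Fu$, and therefore $u$, has at least $N-11$ nonzero Fourier coefficients. The shifts of $u$ thus span at least $N-11$ dimensions, and Proposition 2(c,d) concludes. ∎

The ambient dimension is $NP$, so almost none of the noise is removed when the signal is strong. In contrast, $\nu=1$ gives $\delta(X)\le8(N+P)$ (see Proposition 7).

## 4 Arbitrary invariant decomposition norms

One might hope to repair this failure with a better choice of $\|\cdot\|_C$. We now construct a matrix on which every choice fails, even one made with knowledge of the matrix.

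### 4.1 Nested polygons

Let $M=2B\ge4$, $P\ge M$, $L\ge1$ and $N\ge4ML$ be integers. Let $k$ be the largest even integer not exceeding $N/(BL)$. Then $k\ge8$ and $Bk\ge4N/(5L)$. Given orthonormal vectors $f_1,\dots,f_M$, set
$$\theta_j=2\pi j/k,\qquad e_{bj}=\cos\theta_j\,f_{2b-1}+\sin\theta_j\,f_{2b},\qquad\varepsilon=6^{-k}.$$
The matrix $X=X^{(L)}$ has rows
$$X((b,l,j),:)=\varepsilon^{\,l-1}e_{bj},\qquad1\le b\le B,\quad1\le l\le L,\quad j\in\mathbb Z_k,$$
and its remaining rows are zero. Each of $B$ orthogonal planes thus carries $L$ concentric regular polygons. The matrix has rank $M$ and belongs to $\mathcal X_2$. When $L=1$ and the $f_m$ are Fourier vectors, its nonzero rows are pure tones with equally spaced phases.

Fix an invariant decomposition norm and write $\delta=\delta(X)$. Let $\Gamma$ be the group of orthogonal maps generated by:

- the symmetries of the polygons in a single plane;
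- the exchanges of two planes;
- the sign change on the orthogonal complement of all the planes.

Each element of $\Gamma$ permutes the nonzero rows of $X$, so Proposition 2(d) applies.

Let $Z$ be the projection of $G$ on $\mathcal N(X)$, and let $\bar Z=\mathbb EZ\in\mathcal N(X)$. The law of $(G,Z)$ is invariant under these symmetries. The stabilizer of $e_{bj}$ in $\Gamma$ fixes only the multiples of $e_{bj}$, and $\Gamma$ acts transitively on the $e_{bj}$. Hence there are real numbers $c_1,\dots,c_L$ with
$$\bar Z((b,l,j),:)=c_l\,e_{bj},\qquad Bk\,c_1^2\le\|\mathbb E(Z-G)\|_F^2\le\delta.\tag{3}$$

The quadratic form $v\mapsto\mathbb E\|(Z-G)v\|_2^2$ is $\Gamma$-invariant and has trace $\delta$. Since $\Gamma$ acts irreducibly on the row space of $X$, the form is a multiple of $\|v\|_2^2$ there. So every unit vector $v$ of the row space satisfies
$$\mathbb E\|(Z-G)v\|_2^2\le\delta/M.\tag{4}$$

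### 4.2 Small risk forces thresholding

In Section 3, thresholding came from the $\ell^1$-norm. The next proposition shows that any invariant norm with small statistical dimension must threshold.

**Proposition 4.** *Assume $\delta\le NM/100$. Let $(u,v)$ be active and let $\mu$ be a median of the entries of $u$. Then $u_n=\mu$ whenever $|(\bar Zv)_n|\le1/3$.*

**Proof.** Let $z=Zv$ and $g=Gv$, and suppose that $u_n>\mu$. The set $\{i:u_i\le\mu\}$ does not depend on $G$ and has at least $N/2$ elements. As $N\ge16$, it contains at least $N/5$ disjoint pairs $\{i,i'\}$. For each of them, Proposition 2(b) gives
$$z_n\ge\max\{z_i,z_{i'}\}\ge\max\{g_i,g_{i'}\}-\max\{|z_i-g_i|,|z_{i'}-g_{i'}|\}.$$
We average over the pairs and take expectations. Using $\mathbb E\max\{g_i,g_{i'}\}=1/\sqrt\pi$, the Cauchy–Schwarz inequality and (4), we get
$$(\bar Zv)_n\ge\frac1{\sqrt\pi}-\sqrt{\frac{5\delta}{NM}}\ge\frac1{\sqrt\pi}-\frac1{\sqrt{20}}>\frac13.$$
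In the same way, $u_n<\mu$ implies $(\bar Zv)_n<-1/3$. ∎

### 4.3 Thresholding forces many active pairs

A nonzero vector with $h$ consecutive zeros has more than $h$ nonzero Fourier coefficients [14]. We need a stable form of this fact, which is an elementary inequality of Turán type [15].

**Proposition 5.** *If $w\in\mathbb R^{\mathbb Z_k}$ is nonzero and $|w_j|<3^{1-k}\|w\|_\infty$ on $h$ consecutive indices, then the shifts of $w$ span at least $h+1$ dimensions.*

**Proof.** We may assume that the indices are $0,\dots,h-1$. The dimension $d$ of the span is the number of nonzero Fourier coefficients of $w$. So $(T-\omega_1)\cdots(T-\omega_d)w=0$ for some roots of unity $\omega_i$. Define
$$w^{(0)}=w,\qquad w^{(i+1)}=(T-\omega_{i+1})w^{(i)},\qquad m_j=\max_{0\le i<d}2^{-i}|w^{(i)}_j|.$$
From $w^{(i)}_{j+1}=\omega_{i+1}w^{(i)}_j+w^{(i+1)}_j$ and $w^{(d)}=0$, we get $m_{j+1}\le3m_j$. Also, $m_0\le\max_{0\le j<d}|w_j|$. Therefore $\|w\|_\infty\le3^{k-1}\max_{0\le j<d}|w_j|$, which contradicts the assumption if $d\le h$. ∎

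We can now prove the main result.

**Proposition 6 (Main lower bound).** *Let $M\ge4$ be even, $P\ge M$ and $N\ge4ML$. For every invariant decomposition norm,*
$$\delta(X^{(L)})\ \ge\ N\min\Big\{\frac M{100},\ \frac{P^{2L/(2L+1)}}{15L}\Big\}.$$

**Proof.** We assume $\delta\le NM/100$ and show that $\delta$ is at least the second term.

Write $X=\sum_mu_mv_m^\top$ with active pairs. For a term $(u,v)=(u_m,v_m)$ and a plane $b$, let $w^l\in\mathbb R^{\mathbb Z_k}$ be the restriction of $u$ to the rows $(b,l,\cdot)$. Let
$$y_j=e_{bj}^\top v=\rho\cos(\theta_j-\phi),\qquad0\le\rho\le1.$$
By (3), $\bar Zv$ equals $c_ly$ on those rows. Since $\sum_jy_j=0$, we have
$$a_l:=\sum_jw^l_jy_j=\frac1{2k}\sum_{i,j}(w^l_i-w^l_j)(y_i-y_j).\tag{5}$$
The quantities $w^l$, $y$, $\rho$, $\phi$ and $a_l$ all depend on $(m,b)$. By the definition of $X$,
$$\sum_{(m,b)}a_l=Bk\,\varepsilon^{\,l-1}>0.\tag{6}$$

*Step 1: every $c_l$ exceeds $1/3$.* If $c_l<0$, then Proposition 2(b), applied to $\bar Z$, makes every $a_l$ nonpositive. If $0\le c_l\le1/3$, then Proposition 4 makes every $w^l$ constant, so every $a_l$ vanishes. Both cases contradict (6).

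It follows from Proposition 2(b) that all terms of the double sum in (5) are nonnegative. In particular, $w^l$ and $y$ have a common maximizer: among the maximizers of $y$, take one where $w^l$ is largest. Likewise they have a common minimizer. Hence
$$\frac1k\operatorname{osc}(w^l)\operatorname{osc}(y)\le a_l\le\frac k2\operatorname{osc}(w^l)\operatorname{osc}(y).\tag{7}$$

*Step 2: some active vector is nearly constant on a long arc.* Set $c_{L+1}=1/3$ and $\tau=(3c_1)^{-1/L}<1$. The $L$ ratios $c_{l+1}/c_l$ have product $\tau^L$. We may therefore fix $l\le L$ with $c_{l+1}\ge\tau c_l$.

Choose $(m,b)$ such that $a_l>0$ and, if $l<L$, also $a_{l+1}\le\varepsilon a_l$. This is possible by (6): the differences $\varepsilon a_l-a_{l+1}$ sum to zero, and those with $a_l=0$ are nonpositive. For this choice, $\rho>0$ and $w^l$ is not constant.

Let $J$ be the set of indices $j$ for which $\theta_j$ is within angle $0.9\tau$ of $\phi+\pi/2$. These indices are consecutive, and there are at least $h=\lfloor\tau k/4\rfloor$ of them. For $j\in J$,
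$$|c_ly_j|\le0.9\,c_{l+1}\rho.\tag{8}$$
We claim that there is a constant $\mu$ such that
$$|w^l_j-\mu|\le3^{-k}\operatorname{osc}(w^l)\qquad\text{for all }j\in J.\tag{9}$$

If $l=L$, the claim follows from (8) and Proposition 4.

If $l<L$, note that $\max y=-\min y\ge\rho\cos(\pi/k)>0.9\rho$. By (8), $c_ly_j$ lies strictly between the minimum and the maximum of $c_{l+1}y$. By Proposition 2(b), $w^l_j$ then lies between the minimum and the maximum of $w^{l+1}$. Moreover, (7) gives
$$\operatorname{osc}(w^{l+1})\le\tfrac12k^2\varepsilon\operatorname{osc}(w^l)\le3^{-k}\operatorname{osc}(w^l).$$
So (9) holds with $\mu=\min w^{l+1}$.

*Step 3: counting dimensions.* We have $\operatorname{osc}(w^l)\le2\|w^l-\mu\|_\infty$. By (9) and Proposition 5, the shifts of $w^l-\mu$ span at least $h+1$ dimensions. The differences $T^iw^l-w^l$ therefore span at least $h$ dimensions.

Let $\Pi$ range over the row permutations induced by the rotations of plane $b$. The vectors $\Pi u-u$ lie in the span of the active vectors and are supported on the rows $(b,\cdot,\cdot)$. Their restrictions to $(b,l,\cdot)$ are the differences above. By exchanging planes, we obtain $B$ subspaces of dimension at least $h$ with disjoint supports. Since also $r(X)\ge\operatorname{rank}X=2B$,
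$$r(X)\ge B\max\{2,\lfloor\tau k/4\rfloor\}\ge B\tau k/6.$$
Proposition 2(c) now gives $\delta\ge r(X)P/2\ge BkP\tau/12$.

*Step 4: conclusion.* Let $x=\delta/(Bk)$. By (3), $\tau\ge(9x)^{-1/(2L)}$, so Step 3 yields $(9x)^{1+1/(2L)}\ge3P/4$. Hence $x\ge P^{2L/(2L+1)}/12$. The result follows from $Bk\ge4N/(5L)$. ∎

### 4.4 The best achievable risk

**Proposition 7.** *Let $M\ge4$ be even, $P\ge M$, $N\ge4M\lceil\log M\rceil$ and $\sigma>0$. Every invariant decomposition norm satisfies*
$$\sup_{X\in\mathcal X_2}\ \mathbb E\inf_{\lambda\ge0}\|\hat X_\lambda-X\|_F^2\ \ge\ \sigma^2\,\frac{N+P}{102}\,\min\Big\{M,\frac P{\lceil\log M\rceil}\Big\}.$$
*For any $N$ and $P$, the trace norm with $\lambda=\sigma(\sqrt N+\sqrt P)$ has risk at most $4\sigma^2q(N+P)$ at every matrix of rank $q\ge1$.*

**Proof.** Take $L=\lceil\log M\rceil$ in Proposition 6. If $P\le M^2$, then $P^{1/(2L+1)}\le e$, so the second term of the minimum is at least $P/(41L)$. If $P>M^2$, that term is at least $M^2/(41L)\ge M/41$. In both cases, $100\,\delta\ge N\min\{M,P/L\}$. Proposition 2 also gives $2\delta\ge MP$. We add these inequalities and apply (1), using that $\mathcal X_2$ is a cone.

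The bound for the trace norm is standard [5]. Let $X=A\Sigma A'^\top$ be a compact singular value decomposition and set $\lambda_0=\sqrt N+\sqrt P$. Let $G_\perp=(\mathrm{Id}-AA^\top)G(\mathrm{Id}-A'A'^\top)$. Then
$$Z=\lambda_0AA'^\top+\min\{1,\lambda_0/\|G_\perp\|_{\rm op}\}\,G_\perp$$
is $\lambda_0$ times a subgradient, and
$$\mathbb E\|G-Z\|_F^2\le q\lambda_0^2+q(N+P)+\min\{N,P\}\,\mathbb E(\|G\|_{\rm op}-\lambda_0)_+^2\le4q(N+P).$$
We conclude with (2). ∎

Three points delimit the scope of these results.

**Range of scales.** The matrix used in Proposition 7 has rows of very different lengths. This is needed only for the nearly sharp rate. All nonzero rows of $X^{(1)}$ have unit length, and already $\delta(X^{(1)})\ge N\min\{M/100,\,P^{2/3}/15\}$.

**Exact symmetry.** The failure is not confined to a null set. Norms $\|\cdot\|_C$ that are invariant under permutations and sign changes, normalized to one on a basis vector, form a compact family. The equation defining $\mathcal N(X)$ is jointly continuous in the norm, $X$ and $Z$. By Fatou's lemma, $\delta$ is thus jointly lower semicontinuous. Half the bound of Proposition 6 therefore holds on an open neighborhood of $X^{(L)}$ common to all these norms. We do not estimate its size, and we make no claim about the random supports simulated in [1].

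**Other estimators.** The bounds concern exact minimization with an invariant decomposition norm. They do not cover the semidefinite relaxation of [1], additional penalties, or preprocessing of the data.

### 4.5 Links with the tiling of manifolds

The tendency of sparse representations to spread many elements around a circle has been noticed before. Sengupta et al. [16] used symmetry to show that translates of a truncated cosine are optimal for nonnegative similarity matching on a ring. The active vectors of Section 3 have a similar form. Michaud, Gorton and McGrath [17] observed such tilings in sparse autoencoders and discussed their cost. Dorrell [18] described how elements split in the wide limit of the pure $\ell^1$ penalty. These works study specific objectives. Propositions 4 and 6 show that, among invariant decomposition norms, the tiling is forced by the requirement of small risk.

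## 5 Estimators that exploit sparsity

The results of this section are statistical. We do not claim that these estimators can be computed in polynomial time.

### 5.1 Non-convex least squares

Rates of the following form are known for sparse factor models [19]. We include a short proof for our class.

**Proposition 8.** *Let $X\in\mathcal X_S$ and let $\hat X$ be a closest point to $Y$ in $\mathcal X_S$. Then $\mathbb E\|\hat X-X\|_F^2\le\kappa\sigma^2(SN+MP)\log(NP)$.*

**Proof.** Let $\mathcal B$ be the set of $W\in\mathcal X_S-\mathcal X_S$ with $\|W\|_F\le1$. Optimality gives $\|\hat X-X\|_F\le2\sigma\sup_{W\in\mathcal B}\langle G,W\rangle$.

There are at most $M^{2SN}$ ways to choose $S$ positions in each row of the two coefficient matrices. For each choice, the entries of $W$ are quadratic polynomials in $n=2(SN+MP)$ variables. By a corollary of Warren's theorem, $m\ge n$ such polynomials take at most $(16em/n)^n$ sign patterns in $\{-,0,+\}^m$ [20].

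We apply this to the polynomials $W_{ij}-t/(NP)$, for integers $|t|\le NP$. Keeping one point of $\mathcal B$ per pattern gives an $(NP)^{-1/2}$-net of log-cardinality at most $\kappa n\log(NP)$. The bound for the maximum of finitely many Gaussian variables then yields $\mathbb E\sup_{W\in\mathcal B}\langle G,W\rangle^2\le\kappa n\log(NP)$. ∎

### 5.2 One coefficient per data point

In the rest of this section, we write $\Lambda=\log N$. As in [5, 9], we bound the right-hand side of (2) by building a subgradient from a projection of the noise.

**Proposition 9.** *Let $H_0$ be the orthogonal projection of $G$ on a subspace of codimension $d$, and let $f_1,\dots,f_M$ be orthonormal. Let $t\ge\max\{P,\Lambda\}$, and let $\mathcal I$ be a family of at most $e^t$ sets of at most $t$ rows. Set $H=H_0$ if*
$$\|H_0(I,:)\|_{\rm op}\le6\sqrt t\ \text{ for all }I\in\mathcal I\qquad\text{and}\qquad\|H_0f_m\|_\infty\le4\sqrt\Lambda\ \text{ for all }m,$$
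*and $H=0$ otherwise. Then $\mathbb E\|G-H\|_F^2\le d+P$.*

**Proof.** The function $\|H_0(I,:)\|_{\rm op}$ is 1-Lipschitz in $G$. By Jensen's inequality, its mean is at most $\mathbb E\|G(I,:)\|_{\rm op}\le2\sqrt t$. The entries of $H_0f_m$ are centered Gaussian variables of variance at most one. The conditions thus fail with probability at most $e^{-7t}+2N^{-6}\le3N^{-6}$. Since $\mathbb E\|G\|_F^4\le3N^2P^2$, this event contributes at most $3P/N^2\le P$ by the Cauchy–Schwarz inequality. ∎

The following norm mixes $\ell^1$ with $\ell^p$, for $p$ slightly below $2$.

**Proposition 10.** *Let $N\ge55$, $p=2-2/\Lambda$ and $K=P+N/M$. Define*
$$\|u\|_C=\alpha\|u\|_1+\beta\|u\|_p,\qquad\alpha=104\sqrt\Lambda,\quad\beta=1210\,\Lambda\sqrt K.$$
*Then, with $\lambda=\sigma$, every $X\in\mathcal X_1$ satisfies $\mathbb E\|\hat X_\lambda-X\|_F^2\le\kappa\sigma^2(N+MP)\log^2N$.*

**Proof.** By continuity, we may assume $X\ne0$. Write $X=\sum_mu_mf_m^\top$, keeping only the nonzero $u_m$. Their supports $I_m$ are disjoint and have size at most $N/M$. Define, with entrywise operations,
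$$q_m=\frac{u_m}{\|u_m\|_p},\qquad d_m=\operatorname{sign}(q_m)|q_m|^{p-1},\qquad Z_0=\sum_m\big(\alpha\operatorname{sign}(u_m)+\beta d_m\big)f_m^\top.$$

*The noise.* We use Proposition 9 with the subspace defined by $H^\top q_m=0$ and $(Hf_m)_{I_m}=0$ for all $m$. Its codimension is at most $MP+N$. We take $t=3K$ and $s=\lceil K/\Lambda\rceil$, and let $\mathcal I$ consist of the $I_m$ and of all sets of $\min\{s,N\}$ rows. This family is admissible, because $K\ge2\sqrt N\ge\Lambda$ implies $s\Lambda\le2K$.

Let $J$ be the complement of some $I_m$, and let $x\in\mathbb R^N$. Split $x_J$ into groups of $s$ entries by decreasing magnitude. The Euclidean norms of the groups sum to at most $\|x\|_2+\|x_J\|_1/\sqrt s$. Hence
$$\|H^\top x\|_2\le22\sqrt K\,\|x\|_2+11\sqrt\Lambda\,\|x_J\|_1.\tag{10}$$

*Near-maximizers.* Take $\|u\|_p=\|v\|_2=1$, and set
$$y_m=d_m^\top u,\qquad\xi_m=f_m^\top v,\qquad\Delta=1-\sum_my_m\xi_m.$$
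Let $m_0$ maximize $|y_m|$. Changing the signs of both $u$ and $v$ if needed, we assume $y_{m_0}\ge0$. Hölder's inequality gives $\sum_m|y_m|^p\le1$, so
$$1-\Delta\le\|y\|_2\le y_{m_0}^{1/\Lambda}\le1-(1-y_{m_0})/\Lambda.$$
Thus $1-y_{m_0}\le\Lambda\Delta$.

The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$ [21], its gradient at $q_{m_0}$ is $d_{m_0}$, and $p\ge3/2$. Therefore
$$\|u-q_{m_0}\|_2^2\le\|u-q_{m_0}\|_p^2\le4\Lambda\Delta.$$
The vector $\sum_my_mf_m$ is at squared distance at most $2\Delta$ from $v$, and at most $2\Lambda\Delta$ from $f_{m_0}$. So $\|v-f_{m_0}\|_2^2\le8\Lambda\Delta$.

Now let $m$ maximize $|\xi_m|$. Then
$$\|u-q_m\|_2\,\|v-f_m\|_2\le55\Lambda\Delta.\tag{11}$$
For $m=m_0$, this follows from the two bounds above. Otherwise $\xi_{m_0}\le1/\sqrt2$, so $8\Lambda\Delta\ge2-\sqrt2$, and the right-hand side of (11) exceeds $4$.

*The subgradient.* Let $J$ be the complement of $I_m$. All other $|\xi_{m'}|$ are at most $1/\sqrt2$, which gives
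$$\|u\|_C-u^\top Z_0v\ge\tfrac\alpha4\|u_J\|_1+\beta\Delta.$$
On the other hand, by (10) and (11),
$$u^\top Hv=(u-q_m)^\top H(v-f_m)+u_J^\top(Hf_m)_J\le1210\,\Lambda\sqrt K\,\Delta+26\sqrt\Lambda\,\|u_J\|_1.$$
Hence $\|Z_0+H\|_D^*\le1$. Since $\langle Z_0+H,X\rangle=\sum_m\|u_m\|_C\ge\|X\|_D$, the matrix $Z_0+H$ is a subgradient at $X$.

Finally, $\|d_m\|_2\le N^{1/p-1/2}\le e$, so $\|Z_0\|_F^2\le2\alpha^2N+2e^2\beta^2M$. The result follows from (2) and Proposition 9. ∎

### 5.3 Atoms of rank two

On $X^{(1)}$, convexity and invariance alone do not explain the lower bound. Let $X_b$ be obtained from $X^{(1)}$ by zeroing all rows outside the set $I_b$ of rows in plane $b$. We call *atoms* the matrices $\Pi X_1R^\top$, with $\Pi$ a signed permutation and $R$ orthogonal. Their convex hull is the unit ball of a norm $\Omega$. This norm is invariant under permutations and rotations, and it does not depend on the dictionary.

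**Proposition 11.** *For this norm, $X=X^{(1)}$ and a suitable $\lambda$, we have $\mathbb E\|\hat X_\lambda-X\|_F^2\le\kappa\sigma^2(N\log N+MP)$ for every $\sigma>0$.*

**Proof.** Let $Q_b$ be the projector on plane $b$. We use Proposition 9 with $t=P+2k\Lambda$, all sets of $2k$ rows, and the subspace defined by $X_b^\top H=0$ and $H(I_b,:)Q_b=0$ for all $b$. Its codimension is at most $MP+2N$.

Let $W$ be an atom, with nonzero rows $w_n$, $n\in I$, and let $Q$ be the projector on its plane. Writing $x_n$ for the rows of $X$, set
$$\Delta=k-\langle X,W\rangle=\sum_{n\in I}(1-x_n^\top w_n),\qquad\gamma_b=\tfrac12\operatorname{tr}QQ_b.$$
Note that $\sum_b\gamma_b\le1$.

*Atoms with small $\Delta$ are close to some $X_b$.* Since $k\ge8$, quartic polynomials have the same mean on the polygon as on the circle. With $A=QQ_bQ$, the mean of $\|Q_bw_n\|_2^4$ over $n\in I$ is thus
$$\big((\operatorname{tr}A)^2+2\operatorname{tr}A^2\big)/8\le(\gamma_b^2+\gamma_b)/2.$$
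Fix $b$ maximizing $\gamma_b$, and let $\eta=1-\gamma_b$. Since $x_n^\top w_n\le(\sum_{b'}\|Q_{b'}w_n\|_2^4)^{1/4}$, Jensen's inequality gives $1-\Delta/k\le(1-\eta/2)^{1/4}$. Hence $k\eta\le8\Delta$.

Let $h=|I\setminus I_b|$. For $n\in I\setminus I_b$, we have $1-x_n^\top w_n\ge\frac34-\|w_n-Q_bw_n\|_2^2$. Summing gives $\Delta\ge3h/4-k\eta$, so $h\le12\Delta$. Consequently,
$$\|W-X_b\|_F^2\le2\Delta+2h\le26\Delta,\qquad\|Q(\mathrm{Id}-Q_b)\|_F^2=2\eta\le16\Delta/k.$$

*The subgradient.* The constraints on $H$ now give
$$\langle H,W\rangle=\langle H,WQ_b\rangle+\langle H,(W-X_b)Q(\mathrm{Id}-Q_b)\rangle\le4h\sqrt{2\Lambda}+6\sqrt{416\,t/k}\;\Delta\le\alpha\Delta,$$
where $\alpha=200\sqrt{t/k}$. Thus $\langle\alpha X+H,W\rangle\le\alpha k$ for every atom, while $\langle\alpha X+H,X\rangle=\alpha kB\ge\alpha k\,\Omega(X)$. So $\alpha X+H\in\alpha k\,\partial\Omega(X)$.

As $\|\alpha X\|_F^2\le\kappa(MP+N\Lambda)$, we conclude by (2) and Proposition 9, with $\lambda=\sigma\alpha k$. ∎

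## 6 Conclusion

We have identified, up to a logarithm, the best worst-case risk of invariant decomposition norms on orthonormal, evenly used dictionaries. With one nonzero coefficient per data point, they match the non-convex rate up to logarithms. With two, none of them improves on the trace norm by more than a factor of order $\log M$, even with exact computation and oracle tuning.

It remains open whether this logarithm can be removed when $P$ is close to $M$, and whether the bound extends to norms that are not invariant. Proposition 11 also suggests asking whether atoms of higher rank can reach the non-convex rate uniformly over $\mathcal X_2$.
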